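\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\SRW}{\mathcal{SRW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Unsupervised Learning against Every Semidefinite Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

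\begin{document}
\maketitle

\begin{abstract}
We give one polynomial-time algorithm that learns every unsupervised model with a small semidefinite relaxation, without being told the model or the relaxation. The setting is the non-generative framework of Hazan and Ma. For an arbitrary data distribution, the algorithm competes with all convex sets that have a semidefinite description of size $m$ and effective dimension $k$. It matches their reconstruction error up to an additive $\eps$, using a code of $(k/\eps^2)^{1+\gamma}\polylog(mk/\eps)$ bits for any fixed $\gamma>0$. Even a known set can require $\Omega(k/\eps^2)$ bits, and statistical query algorithms cannot remove $\gamma$ at polynomial cost. As special cases we learn dictionaries, quadratic manifolds, finite-state decoders and linear images of low-rank matrices, with no incoherence or distributional assumptions.
\end{abstract}

\section{Introduction}

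Hazan and Ma~\cite{HM} proposed to evaluate an unsupervised learner by how well it compresses. The learner sees samples from an arbitrary distribution and outputs an encoder and a decoder. The code should be short, and the reconstruction error should be comparable to the best in a given hypothesis class. Since the output need not belong to that class, convex relaxation can be used to get around the hardness of fitting the model. They carried this out for spectral autoencoders and for dictionaries, with a separate relaxation and a separate analysis for each. This leaves open the basic question about their framework: \emph{which models can be learned efficiently?}

Many unsupervised models are convex once their parameters are known. Given a dictionary, the possible reconstructions form a linear image of an $\ell_1$ ball. Given a trellis code, they are points of a projected flow polytope. Given a linear map on low-rank matrices, they lie in the image of a nuclear norm ball. In each case a small linear or semidefinite program describes a set of low complexity that contains the reconstructions. This does not appear to help a learner, for whom the unknown is the program itself. Fitting its coefficients to data is a non-convex problem.

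We show that it does help. The mere \emph{existence} of a small semidefinite description suffices for efficient improper learning, and the code is almost as short as the bound one would get by knowing the description.

\paragraph{Main results.}
We measure a convex set by the size $m$ of its semidefinite description and by an effective dimension $k$, defined through its Rademacher width. The convex hull of the range of a bounded $k$-bit decoder has effective dimension $O(k)$.
\begin{enumerate}
\item We learn the class of \emph{all} such sets (Theorem~\ref{thm:main}). In ambient dimension $d$, we reach the optimal reconstruction error plus $\eps$ with $(k/\eps^2)^{1+\gamma}\polylog(mk/\eps)$ bits, in time $\poly(d)\cdot(mk/\eps)^{O(1/\gamma)}$. The number of samples does not depend on $d$. No bound is placed on the coefficients or the conditioning of the description.
\item Learnability of a model now follows from a width calculation with its parameters held fixed (Section~\ref{sec:examples}). For example, at constant accuracy, data near the image of an unknown bounded quadratic map of $k$ variables can be encoded with $\tilde O(k^{1+\gamma})$ bits, whereas PCA can need $\Omega(k^2)$ components. For dictionaries with $r$ atoms, the factor $r^{1/p}$ in the code length of~\cite{HM} becomes polylogarithmic, and the constant-factor loss in the error disappears.
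\item The tradeoff has the right form (Theorem~\ref{thm:lower}). The length $\Omega(k/\eps^2)$ is necessary, and statistical query algorithms that reach exponent $1+\gamma$ have complexity $m^{\Omega(1/\gamma)}$.
\end{enumerate}
The main idea is to represent a convex set by a low-degree polynomial that provably dominates its support function. Fitting such a polynomial to data is a convex problem. Every set with a small semidefinite description is contained in a set of this form with comparable width.

\paragraph{Structure of this paper.}
Section~\ref{sec:framework} defines the hypothesis class and states the theorems. Section~\ref{sec:examples} applies them to particular models. Section~\ref{sec:overview} presents the algorithm, and Section~\ref{sec:analysis} analyzes it. The appendices contain the Euclidean version, the lower bounds and the standard inequalities that we use.

\subsection{Previous work}

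Most provable algorithms for these models assume that the data is generated from the model. See~\cite{AGMM,BKS} for dictionaries, and~\cite{CLLZ} for polynomial maps with Gaussian inputs and smoothed parameters. Without such assumptions, Bhaskara and Tai~\cite{BT} learn dictionaries under squared loss with additive error. Their sparsity is roughly the square of the optimal one. Unlike us, they output an actual dictionary. Lee and Raginsky~\cite{LR} prove generalization bounds for nonlinear decoders, which address the statistical side of the problem.

The closest problem to ours is that of Soh and Chandrasekaran~\cite{SC}, who proposed learning semidefinite-representable regularizers from data. They treat linear images of the nuclear norm ball. Their algorithm recovers the regularizer from a sufficiently good initial guess, assuming a restricted isometry property and isotropic data. We seek only a code, and obtain a global guarantee for all data and all semidefinite descriptions.

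It is well understood that the width of a \emph{known} convex set controls recovery from random measurements~\cite{SS,CRPW,BM}. Using this to encode by sampling coordinates is an idea of~\cite{HM}.

Our analysis borrows from lower bounds on extension complexity. We use the factorization of slack matrices~\cite{Yan,GPT}, rescaled in the spirit of~\cite{BDP}. Lee, Raghavendra and Steurer~\cite{LRS} first showed that sum-of-squares can simulate general semidefinite programs, in the setting of constraint satisfaction. Exponential lower bounds were obtained recently in~\cite{OAI,KL,BI}. Kothari and Lin~\cite{KL} and the paper~\cite{BI} decompose a noised positive semidefinite function into smoothed squares and a small remainder. Section~\ref{sec:smooth} is a version of their argument, proved in full with the parameters we need. Those works use it to show that small programs do not exist. We use it to learn a program that is only known to exist.

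\section{A hypothesis class for all semidefinite relaxations}\label{sec:framework}

The setting consists of the following.
\begin{enumerate}
\item An arbitrary distribution $\D$ on $[-1,1]^d$, accessed through independent samples.
\item An efficiently computable, convex, even, $1$-Lipschitz function $\psi$ with $\psi(0)=0$. For vectors of equal length, $\ell(u,x)$ is the average of $\psi(u_i-x_i)$ over the coordinates. The choice $\psi(t)=|t|$ is the $\ell_1$ loss of~\cite{HM}.
\item The losses of an encoder--decoder pair $(h,g)$ and of a set $K\subseteq\R^d$,
\[
\loss_\D(h,g)=\E_{x\sim\D}\ell(g(h(x)),x),\qquad
\loss_\D(K)=\E_{x\sim\D}\inf_{u\in K}\ell(u,x).
\]
If $K$ contains the range of $g$, then $\loss_\D(K)\le\loss_\D(h,g)$ for every encoder $h$, efficient or not.
\end{enumerate}

A set has a \emph{lift of size $m$} if it equals $\{\pi(X):X\in\mathcal V,\ X\succeq0\}$, where $\mathcal V$ is an affine space of symmetric matrices of order at most $m$ and $\pi$ is an affine map. This includes affine images of polytopes with $m$ facets.

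The \emph{width} of $K\subseteq\R^n$ is $w(K)=\E_z\sup_{u\in K}\ip{z,u}$, where $z$ is uniform in $\{\pm1\}^n$. For a tuple $\Omega$ of coordinates, let $u_\Omega$ be the corresponding tuple of entries of $u$, and let $K_\Omega=\{u_\Omega:u\in K\}$. The \emph{sampling Rademacher width} of $K\subseteq\R^d$ is
\[
\SRW_n(K)=\frac1n\E_{\Omega\sim[d]^n}w(K_\Omega).
\]
This is the definition in~\cite{HM}, except that we sample with replacement.

\begin{definition}
The class $\K_{m,k}$ consists of all bounded sets $K\subseteq\R^d$ that contain $0$, have a lift of size $m$, and satisfy $\SRW_n(K)\le\sqrt{k/n}$ for all $n$. We call $k$ the effective dimension.
\end{definition}

By Fact~\ref{fact:massart}, the convex hull of $M$ points of $[-1,1]^d$ has effective dimension at most $2\ln M$.

\begin{theorem}\label{thm:main}
Let $m,k\ge1$, $\eps,\delta\in(0,1/2]$ and $\gamma\in(0,1]$, and put $b=k\eps^{-2}\log_2(2mk/\eps)$. There is an algorithm that, for every $\D$, draws $(mb)^{O(1/\gamma)}\log(1/\delta)$ samples and returns a pair $(h,g)$ such that:
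\begin{enumerate}
\item with probability at least $1-\delta$,
\[
\loss_\D(h,g)\le\inf_{K\in\K_{m,k}}\loss_\D(K)+\eps;
\]
\item the encoding $h(x)$ has $O(b^{1+\gamma}\log(1/\eps))$ bits.
\end{enumerate}
Learning, encoding and decoding take time $\poly(d,\log(1/\delta))\cdot(mb)^{O(1/\gamma)}$.
\end{theorem}

In the terminology of~\cite{HM}, the class of all pairs whose decoder has its range inside some member of $\K_{m,k}$ is efficiently learnable with this encoding length and bias $\eps$. The implied constants do not depend on $\gamma$. Hence $\gamma=1/\log_2 b$ gives $\tilde O(k\log(2m)/\eps^2)$ bits in quasi-polynomial time.

For the converse, recall that a statistical query~\cite{Kea} with tolerance $\eta$ specifies a function $\phi$ with values in $[-1,1]$, and receives $\E_\D\phi$ up to an adversarial error of $\eta$. The following is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
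Consider the $\ell_1$ loss.
\begin{enumerate}
\item[(a)] If $k\ge1$, $\eps\le1/2$ and $m\ge k/\eps^2$, then some distribution supported on a member of $\K_{m,k}$ requires $\Omega(k/\eps^2)$ bits for loss $\eps$.
\item[(b)] Fix an integer $t\ge8$, and let $\gamma=1/t$, $\eps=1/8$ and $\delta=1/3$. For infinitely many $d$, with $m=d^2$ and some $k\le d$, no algorithm that makes $m^{t/40}$ statistical queries of tolerance $m^{-t/40}$ achieves both guarantees of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

\paragraph{Notation.}
A scalar- or matrix-valued function on $\{\pm1\}^n$ has a Fourier expansion $F(z)=\sum_S\hat F_Sz^S$, where $z^S=\prod_{i\in S}z_i$. We write $\bar F$ for its mean and $F^{\le p}$ for its part of degree at most $p$. The noise operator is $T_\rho F(z)=\sum_S\rho^{|S|}\hat F_Sz^S$. Equivalently, $T_\rho F(z)=\E F(y)$, where the \emph{$\rho$-noisy copy} $y$ of $z$ has independent signs with means $\rho z_i$. We use the trace inner product and the norms
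\[
\|F\|_r=\Big(\E_z\|F(z)\|_{\mathrm F}^r\Big)^{1/r},\qquad
\|F\|_{(\lambda)}^2=\sum_S\lambda^{|S|}\|\hat F_S\|_{\mathrm F}^2 .
\]
Finally, $\Sigma_t$ is the cone of functions on the cube that are sums of squares of polynomials of degree at most $t$.

\section{Models with small relaxations}\label{sec:examples}

In this section $\gamma>0$ is a fixed constant, and ``polynomial time'' means polynomial in $d$, $1/\eps$, $\log(1/\delta)$ and the size parameters of the model.

\subsection{Warm up: dictionaries}

The dictionary class of~\cite{HM} has decoders $y\mapsto\sum_{j\le r}y_ja_j$, with $a_j\in[-1,1]^d$ and $\|y\|_1\le\tau$, where $\tau\ge1$. Let $\eps^\star$ be its optimal $\ell_1$ loss. Hazan and Ma obtain loss $O(\eps^\star)+\eps$ and length $\tilde O(\tau^2r^{1/p}/\eps^2)$ from $d^{O(p)}$ samples.

\begin{corollary}
For any distribution on $\R^d$, a code with loss $\eps^\star+\eps$ and $(\tau/\eps)^{2+2\gamma}\polylog(r\tau/\eps)$ bits can be learned in polynomial time.
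\end{corollary}
\begin{proof}
Clip the data to $[-\tau,\tau]^d$. This lowers the $\ell_1$ loss of all reconstructions in that cube by the same amount, and our decoder also takes values in the cube. Rescale by $1/\tau$ and apply Theorem~\ref{thm:main} with accuracy $\eps/\tau$, noting that $\conv\{\pm a_j\}\in\K_{2r,\,2\ln(2r)}$.
\end{proof}

\subsection{Algebraic manifolds}

A \emph{quadratic decoder} is any polynomial map $P:[-1,1]^k\to[-1,1]^d$ of degree at most two. Its range has $k$ degrees of freedom, but linear methods do not see this. For $P(y)=(y_iy_j)_{i<j}$ and random signs $y$, the data has identity covariance in dimension $\binom k2$.

\begin{corollary}\label{cor:quad}
A code with $\tilde O((k/\eps^2)^{1+\gamma})$ bits, whose loss is within $\eps$ of that of the best quadratic decoder, can be learned in polynomial time.
\end{corollary}
\begin{proof}
Write $P_i(y)=\tilde y^\top M_i\tilde y$, with $\tilde y=(1,y)$ and $M_i$ symmetric. Evaluating at $0$ and $\pm y$ shows that the constant, linear and quadratic parts of $P_i$ are bounded on the cube by $1$, $1$ and $2$. So $|v^\top M_iv|\le4$ on $[-1,1]^{k+1}$, and polarization gives $|v^\top M_iv'|\le8$ there.

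Let $K$ consist of the vectors $(\ip{M_i,Y})_{i\le d}$, where $Y$ is the upper right $(k+1)\times(k+1)$ block of a positive semidefinite matrix of order $2k+2$ with unit diagonal. Then $K$ contains $0$ and the range of $P$. By Facts~\ref{fact:groth} and~\ref{fact:massart}, for $\Omega\in[d]^n$,
\[
w(K_\Omega)\le2\E_z\max_{v,v'\in\{\pm1\}^{k+1}}\sum_{t\le n}z_t\,v^\top M_{\Omega_t}v'=O(\sqrt{kn}).
\]
Thus $K\in\K_{2k+2,\,O(k)}$.
\end{proof}

Consider next a map of fixed degree $2s$ in which the coefficients of each coordinate have $\ell_1$ norm at most one. It is a quadratic decoder applied to the monomials of degree at most $s$. So $\tilde O((k^s/\eps^2)^{1+\gamma})$ bits suffice, although its range can span $\Omega(k^{2s})$ dimensions.

\subsection{Finite-state decoders}

Take a directed acyclic graph with $m$ edges, a source and a sink, and attach a vector in $\R^d$ to each edge. A source--sink path decodes to the sum of its vectors. We call this a \emph{$k$-bit finite-state decoder} if there are at most $2^k$ paths and all of them decode into $[-1,1]^d$. Product, additive, tree-structured and trellis quantizers have this form.

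\begin{corollary}
A code with $(k/\eps^2)^{1+\gamma}\polylog(mk/\eps)$ bits can be learned in polynomial time, with loss within $\eps$ of the best $k$-bit finite-state decoder over all graphs with $m$ edges and all edge vectors.
\end{corollary}
\begin{proof}
The convex hull of $0$ and the decoded vectors is a linear image of the source--sink flows of value at most one. It therefore belongs to $\K_{m+1,\,3k}$.
\end{proof}

\subsection{Euclidean loss and semidefinite regularizers}

A random rotation gives the following version of Theorem~\ref{thm:main}, proved in Appendix~\ref{app:euclid}. Here $w(K)$ is at most $\sqrt{\pi/2}$ times the usual Gaussian width.

\begin{corollary}\label{cor:euclid}
Let $\D$ be any distribution on the Euclidean unit ball of $\R^d$. In polynomial time one can learn a code with $(k/\eps^2)^{1+\gamma}\polylog(mkd/\eps)$ bits such that, with probability $1-\delta$,
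\[
\E_{x\sim\D}\|g(h(x))-x\|_2^2\le\inf_K\E_{x\sim\D}\dist(x,K)^2+\eps .
\]
The infimum is over all sets $K\ni0$ with a lift of size $m$ and $w(K)^2\le k$.
\end{corollary}

In the model of~\cite{SC}, the data is near $\mathcal L(Y)$, where $Y$ is an $s\times s$ matrix of rank $r$ and $\mathcal L$ is an unknown linear map. Normalize so that $\|Y\|_{\mathrm F}\le1$ and $\|\mathcal L(vv'^\top)\|_2\le1$ for unit vectors $v,v'$. The image of the nuclear norm ball of radius $\sqrt r$ has a lift of size $2s$. Its width is $\sqrt r\,\E\|\mathcal L^*z\|_{\rm op}=O(\sqrt{rs})$, by Fact~\ref{fact:massart} applied to $1/4$-nets for $v$ and $v'$. Up to logarithms, the code length is thus $(rs/\eps^2)^{1+\gamma}$.

The regularly spectral decodable distributions of~\cite{HM} are also covered. There each unit vector $x$ satisfies $\|\sum_{i\le k}y_iU_i-xx^\top\|_{\rm op}\le\eps_0$ for some $\|y\|_2\le\tau$, with fixed orthonormal matrices $U_i$. Multiplying by $x$ shows that $x$ is within $\eps_0$ of the ellipsoid $\{\sum_iU_iv_i:\sum_i\|v_i\|_2^2\le\tau^2\}$. This ellipsoid has a lift of size $d+1$ and width at most $\tau\sqrt k$.

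\section{A convex family of convex sets and efficient learning}\label{sec:overview}

\subsection{Polynomial envelopes: overview}

Fix an integer $p\ge1$. For a polynomial $q\in\Sigma_{2p}$ on $\{\pm1\}^n$, define its \emph{envelope}
\begin{equation}\label{eq:env}
Q(q)=\{u\in\R^n:\ q(z)-\ip{u,z}\in\Sigma_{2p}\}.
\end{equation}
This is a compact convex set containing $0$. The indeterminate $z$ is a test direction, and no model parameters appear in the definition. Envelopes have three useful properties.
\begin{enumerate}
\item[(a)] The condition $u\in Q(q)$ is a semidefinite constraint on the \emph{pair} $(q,u)$. We can therefore optimize over a set and over points inside it simultaneously.
\item[(b)] Since $q(z)\ge\sup_{u\in Q(q)}\ip{u,z}$, we have $w(Q(q))\le\bar q$. The complexity of the set is controlled by a linear function of $q$.
\item[(c)] Every set with a small lift fits in an envelope of similar complexity.
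\end{enumerate}

For intuition about (c), let $K=\conv\{\pm a_1,\dots,\pm a_r\}\subseteq[-1,1]^n$ and $q(z)=\lambda+\lambda^{1-2p}\sum_j\ip{a_j,z}^{2p}$. The univariate polynomials $\lambda+\lambda^{1-2p}t^{2p}\pm t$ are nonnegative, hence sums of squares, so $K\subseteq Q(q)$. Taking $\lambda=r^{1/(2p)}\sqrt{2pn}$ gives $\bar q\le2\lambda$. This reproduces the $r^{O(1/p)}$ overhead of~\cite{HM}. The next theorem says that a similar overhead suffices for every lift.

\begin{theorem}\label{thm:env}
Let $K\subseteq\R^n$ be bounded, contain $0$, and have a lift of size $m$. For every $p\ge1$ there is $q\in\Sigma_{2p}$ with $K\subseteq Q(q)$ and $\bar q\le\kappa_p(m,n)\,w(K)$, where
\[
\kappa_p(m,n)=9\sqrt L\,(8mL)^{1/p},\qquad L=\lceil\log_2(16m^2n)\rceil .
\]
\end{theorem}

\subsection{The algorithm}

Fitting one envelope in $\R^d$ would take time $d^{O(p)}$. That would restrict us to constant $p$ and leave a power of $m$ in the code length. We instead fit envelopes on only $2n$ coordinates at a time: the $n$ coordinates that the encoder keeps, and $n$ others to be predicted. The cost becomes $n^{O(p)}$, so $p$ can be of order $\log m/\log n$. The fitting step is not told which half will be kept, and this symmetry is what makes the predictions accurate. We identify $[d]$ with $\Z_d$.

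\medskip
\noindent\textbf{Algorithm 1} (parameters $n\ge2$, $p\ge1$, $\eps\le1/2$).
\begin{enumerate}
\item \textbf{Sampling.} Let $V=(2n+1)^{4p}$ and $N=\lceil V\eps^{-2}\ln(3nV/\eps)\rceil$. Draw $x^1,\dots,x^N\sim\D$. Draw $I,J\in\Z_d^n$ and $s\in\{\pm1\}^n$ uniformly and independently. For each $c\in\Z_d$ define $\Omega^c\in\Z_d^{2n}$ by
\[
(\Omega^c_t,\Omega^c_{n+t})=\begin{cases}(I_t,\ J_t+c)&\text{if }s_t=1,\\ (J_t+c,\ I_t)&\text{if }s_t=-1.\end{cases}
\]
For $u\in\R^{2n}$, let $u_{\rm obs}\in\R^n$ list the entries in the positions given to $I_1,\dots,I_n$. Let $u_{\rm new}$ list those in the positions given to $J_1+c,\dots,J_n+c$.
\item \textbf{Learning.} For each $c$, put $v^j=x^j_{\Omega^c}$ and solve, with a deterministic solver,
\begin{equation}\label{eq:sdp}
\min_{q,\,u^1,\dots,u^N}\ \frac1N\sum_{j=1}^N\ell(u^j,v^j)+\frac2n\,\bar q
\quad\text{s.t.}\quad q\in\Sigma_{2p},\quad q(z)-\ip{u^j,z}\in\Sigma_{2p}\ \ \forall j .
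\end{equation}
Here $z\in\{\pm1\}^{2n}$. If $q_c$ is the solution, set $Q_c=Q(q_c+2\eps)$.
\item \textbf{Encoding.} Let $h(x)$ be $x_I$, with each entry rounded to within $\eps$.
\item \textbf{Decoding.} Given $y$, compute $\hat u^c\in\arg\min_{u\in Q_c}\ell(u_{\rm obs},y)$ for each $c$. Let $g(y)_i$ be the average $\frac1n\sum_t(\hat u^{\,i-J_t}_{\rm new})_t$, clipped to $[-1,1]$.
\end{enumerate}

The algorithm uses neither $m$ nor $k$, and it competes with all lifts at once.

\begin{theorem}\label{thm:oracle}
Algorithm 1 runs in time $\poly(d,n^p,1/\eps)$, and its code has $O(n\log(1/\eps))$ bits. For every $\D$, every $m$, and every bounded $K\ni0$ with a lift of size $m$,
\[
\E\,\loss_\D(h,g)\le\loss_\D(K)+4\kappa_p(m,2n)\,\SRW_{2n}(K)+9\eps .
\]
\end{theorem}

\section{Analysis of the learning algorithm}\label{sec:analysis}

The first three subsections prove Theorem~\ref{thm:env}. Duality gives a matrix certificate for each direction $z$. After noise is added, these certificates are close to a low-degree sum of squares, and we absorb the difference by completing a square. The remaining subsections prove Theorems~\ref{thm:oracle} and~\ref{thm:main}.

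\subsection{Bounded dual certificates}

\begin{lemma}\label{lem:cert}
Let $K$ be as in Theorem~\ref{thm:env}, with $w(K)=1$. There are positive semidefinite matrices $A(z)$, for $z\in\{\pm1\}^n$, and $B(u)$, for $u\in K$, of a common order at most $m$, such that
\begin{equation}\label{eq:cert}
\ip{A(z),B(0)-B(u)}=\ip{z,u},
\end{equation}
and moreover $\tr B(u)=1$, $\bar A\preceq2\,\Id$ and $\tr A(z)\le2mn$.
\end{lemma}
\begin{proof}
Take a feasible matrix of maximum rank in the lift. Its range contains that of every other feasible matrix, since otherwise their average would have larger rank. Restricting to this range, we may assume that the lift has a positive definite feasible point. Let $\varphi(z)=\sup_{u\in K}\ip{z,u}$. Strong duality, with dual attainment, gives $C(z)\succeq0$ such that
\[
\varphi(z)-\ip{z,\pi(X)}=\ip{C(z),X}\qquad\text{for all feasible }X .
\]
For each $u\in K$ choose a feasible $X_u$ with $\pi(X_u)=u$. The range of each $C(z)$ lies in the range of $\bar C$. Working on that range, put $B(u)=\bar C^{1/2}X_u\bar C^{1/2}$ and replace $C(z)$ by $\bar C^{-1/2}C(z)\bar C^{-1/2}$. Now $\bar C=\Id$ and
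\[
\varphi(z)-\ip{z,u}=\ip{C(z),B(u)}.
\]
Averaging over $z$ gives $\tr B(u)=1$. Subtracting the identity for $u$ from the identity for $0$ shows that $C$ satisfies~\eqref{eq:cert}.

It remains to deal with large values of $C$. Let $C_i=\E_z[z_iC(z)]$. Then $-\Id\preceq C_i\preceq\Id$ and $\ip{C_i,B(0)-B(u)}=u_i$. Since all the $B(u)$ have the same trace, $C'(z)=n\,\Id+\sum_iz_iC_i$ also satisfies~\eqref{eq:cert}, and $0\preceq C'(z)\preceq2n\,\Id$. Let $A(z)=C(z)$ if $\tr C(z)\le2mn$, and let $A(z)=C'(z)$ otherwise. By Markov's inequality the second case has probability at most $1/(2n)$, so $\bar A\preceq2\,\Id$.
\end{proof}

\subsection{Smoothing the certificates}\label{sec:smooth}

This subsection adapts the decomposition of~\cite{KL,BI}. All matrix-valued functions in it take symmetric values.

\begin{lemma}\label{lem:step}
Let $A$ take positive semidefinite values and let $\theta\in[0,1]$. Then $R=T_\theta A-(T_\theta\sqrt A)^2$ takes positive semidefinite values, $\bar R\preceq\bar A$, and $\|R\|_2^2\le\frac12\|A\|_2^2$.
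\end{lemma}
\begin{proof}
First let $G,G'\succeq0$, and let $v$ be a unit eigenvector of $G-G'$ with eigenvalue $\mu$. Then $v^\top(G^2-G'^2)v=\mu\,v^\top(G+G')v$, and $v^\top(G+G')v\ge|\mu|$. Squaring and summing over an orthonormal eigenbasis gives
\begin{equation}\label{eq:ps}
\|(G-G')^2\|_{\mathrm F}^2\le\|G^2-G'^2\|_{\mathrm F}^2\le\|G^2\|_{\mathrm F}^2+\|G'^2\|_{\mathrm F}^2 .
\end{equation}
Now take $G=\sqrt{A(y)}$ and $G'=\sqrt{A(y')}$, where $y,y'$ are independent $\theta$-noisy copies of $z$. Then $R(z)=\frac12\E(G-G')^2\succeq0$. Jensen's inequality and~\eqref{eq:ps} give $\|R(z)\|_{\mathrm F}^2\le\frac12\E\|A(y)\|_{\mathrm F}^2$, and we average over $z$. Finally, $R\preceq T_\theta A$ gives $\bar R\preceq\bar A$.
\end{proof}

\begin{lemma}\label{lem:square}
For any $F$ and $\sigma\in(0,1)$, we can write $T_\sigma(F^2)=\sum_{U\subseteq[n]}G_U^2$, where $\sum_U\|G_U\|_{(\lambda)}^2=\|F\|_{(1-\sigma^2+\sigma^2\lambda)}^2$ for all $\lambda>0$.
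\end{lemma}
\begin{proof}
Write a $\sigma$-noisy copy of $z$ as $y_i=\sigma z_i+\sqrt{1-\sigma^2}\,\xi_i$. Given $z$, the $\xi_i$ are independent with mean zero and variance one. Expanding, $F(y)=\sum_U\xi^UG_U(z)$ with
\[
G_U(z)=(1-\sigma^2)^{|U|/2}\sum_{S\supseteq U}\sigma^{|S\setminus U|}\hat F_S\,z^{S\setminus U}.
\]
The first claim follows because the $\xi^U$ are orthonormal. The second is the binomial theorem.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $A$ be as in Lemma~\ref{lem:cert}. There are $\rho\in[3/\kappa_p(m,n),1]$ and matrix polynomials $H_j$ of degree at most $p$ such that $\|T_\rho A-\sum_jH_j^2\|_2\le1$.
\end{lemma}
\begin{proof}
We have $\tr\bar A\le2m$ and $\|A\|_2^2\le\E(\tr A)^2\le4m^2n$. Set
\[
\theta=(1+1/L)^{-1/2},\qquad\lambda=3(8mL)^{2/p},\qquad\sigma=(\lambda L)^{-1/2},\qquad\rho=\sigma\theta^L .
\]
Then $1/\rho\le\sqrt{e\lambda L}\le\kappa_p(m,n)/3$. Define $A_0=A$, $F_t=T_\theta\sqrt{A_t}$ and $A_{t+1}=T_\theta A_t-F_t^2$. By Lemma~\ref{lem:step} each $A_t$ is positive semidefinite, so the recursion is well defined. Unrolling it gives
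\begin{equation}\label{eq:unroll}
T_\rho A=T_\sigma A_L+\sum_{t=0}^{L-1}T_{\sigma\theta^{L-1-t}}(F_t^2).
\end{equation}
The same lemma gives $\|T_\sigma A_L\|_2\le2^{-L/2}\|A\|_2\le1/2$, and
\[
\|F_t\|_{(1+1/L)}^2=\|\sqrt{A_t}\|_2^2=\tr\bar A_t\le2m .
\]
Every $\sigma'\le\sigma$ satisfies $1-\sigma'^2+\sigma'^2\lambda\le1+1/L$. So by Lemma~\ref{lem:square}, the sum in~\eqref{eq:unroll} equals $\sum_jG_j^2$ with $\sum_j\|G_j\|_{(\lambda)}^2\le2mL$.

Let $H_j=G_j^{\le p}$. We use $G_j^2-H_j^2=G_j(G_j-H_j)+(G_j-H_j)H_j$, Cauchy--Schwarz, and Fact~\ref{fact:hyper} with $\lambda\ge3$:
\[
\|G_j^2-H_j^2\|_2\le(\|G_j\|_4+\|H_j\|_4)\,\|G_j-H_j\|_4
\le2(3/\lambda)^{p/2}\|G_j\|_{(\lambda)}^2=\frac{\|G_j\|_{(\lambda)}^2}{4mL}.
\]
These errors sum to at most $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:env}}

If $w(K)=0$, then $K=\{0\}$ and we take $q=0$. Otherwise we may rescale so that $w(K)=1$. Take $A,B,\rho,H_j$ from Lemmas~\ref{lem:cert} and~\ref{lem:smooth}, and let
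\[
M=(T_\rho A)^{\le2p},\qquad\Delta=M-\sum_jH_j^2 .
\]
The function $\Delta$ is the projection of $T_\rho A-\sum_jH_j^2$ onto degree at most $2p$, so $\|\Delta\|_2\le1$. The right side of~\eqref{eq:cert} is linear in $z$. Applying noise and then truncation to that identity therefore gives, with no error,
\[
\ip{M(z),B(0)-B(u)}=\rho\ip{z,u}.
\]
Define
\[
q(z)=\frac1\rho\Big(\ip{M(z),B(0)}+\frac12+\frac12\|\Delta(z)\|_{\mathrm F}^2\Big).
\]
For $u\in K$ and $B=B(u)$ we obtain
\begin{align*}
\rho\big(q(z)-\ip{z,u}\big)&=\ip{M(z),B}+\tfrac12+\tfrac12\|\Delta(z)\|_{\mathrm F}^2\\
&=\sum_j\|H_j(z)B^{1/2}\|_{\mathrm F}^2+\tfrac12\|\Delta(z)+B\|_{\mathrm F}^2+\tfrac12\big(1-\|B\|_{\mathrm F}^2\big).
\end{align*}
This belongs to $\Sigma_{2p}$, because $\|B\|_{\mathrm F}\le\tr B=1$. Taking $u=0$ shows that $q\in\Sigma_{2p}$, and general $u$ shows that $K\subseteq Q(q)$. Finally, $\bar M=\bar A\preceq2\,\Id$, so $\bar q\le3/\rho\le\kappa_p(m,n)$. \qed

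\subsection{Generalization to new examples}

In this subsection and the next we treat the convex programs as solved exactly. Section~\ref{sec:finish} accounts for numerical error. For $q\in\Sigma_{2p}$ and $v\in[-1,1]^{2n}$, let $f(q,v)=\min_{u\in Q(q)}\ell(u,v)$. This lies in $[0,1]$ because $0\in Q(q)$. Write $f_\nu(q)=\E_{v\sim\nu}f(q,v)$.

\begin{lemma}\label{lem:gen}
Let $v^1,\dots,v^N$ be independent samples from a distribution $\nu$ on $[-1,1]^{2n}$, and let $q$ solve~\eqref{eq:sdp}. For every fixed $q_*\in\Sigma_{2p}$,
\[
\E\Big[f_\nu(q+2\eps)+\frac2n\bar q\Big]\le f_\nu(q_*)+\frac2n\bar q_*+\eps .
\]
\end{lemma}
\begin{proof}
Any set $S$ of size at most $4p$ splits into two sets $S_1,S_2$ of size at most $2p$, and $1\pm z^S=\frac12(z^{S_1}\pm z^{S_2})^2\in\Sigma_{2p}$. Suppose the coefficient vectors of $q',q''\in\Sigma_{2p}$ are within $\eps$ in $\ell_1$ norm. Then $q''+\eps-q'\in\Sigma_{2p}$, and hence $Q(q')\subseteq Q(q''+\eps)$.

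The zero solution of~\eqref{eq:sdp} has value at most $1$, so $\bar q\le n$. As $q$ is nonnegative, all its coefficients lie in $[-n,n]$, and there are at most $V$ of them. Divide this box into at most $(3nV/\eps)^V$ cells of side at most $\eps/V$. Fix a representative from $\Sigma_{2p}$ in each cell that contains one. If $q_\circ$ represents the cell of $q$, then
\[
Q(q)\subseteq Q(q_\circ+\eps)\subseteq Q(q+2\eps).
\]
Let $\hat\nu$ be the empirical distribution, and let $Z$ be the maximum of $f_\nu(q'+\eps)-f_{\hat\nu}(q'+\eps)$ over all representatives $q'$. The inclusions give $f_\nu(q+2\eps)\le f_{\hat\nu}(q)+Z$. Fact~\ref{fact:massart} and the choice of $N$ give $\E Z\le\eps$. By optimality, $f_{\hat\nu}(q)+\frac2n\bar q\le f_{\hat\nu}(q_*)+\frac2n\bar q_*$. Taking expectations completes the proof.
\end{proof}

\subsection{Generalization to new coordinates}

The next lemma is the usual symmetrization argument.

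\begin{lemma}\label{lem:pred}
Fix a nonempty compact $Q\subseteq\R^{2n}$ and $v\in\R^{2n}$. Split the positions according to a uniform $s\in\{\pm1\}^n$, as in Algorithm 1. Suppose that $\|y-v_{\rm obs}\|_\infty\le\eps$ and that $\hat u$ minimizes $\ell(u_{\rm obs},y)$ over $Q$. Then
\[
\E_s\ell(\hat u_{\rm new},v_{\rm new})\le\min_{u\in Q}\ell(u,v)+\frac2nw(Q)+2\eps .
\]
\end{lemma}
\begin{proof}
Let $u^*$ minimize $\ell(u,v)$ over $Q$. It does not depend on $s$, so $\E_s\ell(u^*_{\rm obs},v_{\rm obs})=\ell(u^*,v)$. Since $\psi$ is $1$-Lipschitz, $\ell(\hat u_{\rm obs},v_{\rm obs})\le\ell(u^*_{\rm obs},v_{\rm obs})+2\eps$. Also,
\[
\ell(\hat u_{\rm new},v_{\rm new})-\ell(\hat u_{\rm obs},v_{\rm obs})
\le\frac1n\sup_{u\in Q}\sum_{t\le n}s_t\big(\psi(u_{n+t}-v_{n+t})-\psi(u_t-v_t)\big).
\]
Split the supremum in two and apply Fact~\ref{fact:contract}, with the zero function on the unused coordinates. Each part has expectation at most $w(Q)$.
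\end{proof}

\subsection{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $x\sim\D$ be a fresh example. Clipping does not increase the loss and $\psi$ is convex, so
\[
\ell(g(h(x)),x)\le\frac1d\sum_{c\in\Z_d}\ell(\hat u^c_{\rm new},x_{J+c}).
\]
It suffices to bound the expectation of each term. Fix $c$ and write $\Omega=\Omega^c$. For every value of $s$, the tuple $\Omega$ is uniform on $\Z_d^{2n}$. Thus $\Omega$ is independent of $s$. The set $Q_c$ depends only on $\Omega$ and the training sample. We condition on these and on $x$, and apply Lemma~\ref{lem:pred} and property (b):
\[
\E_s\ell(\hat u^c_{\rm new},x_{J+c})\le f(q_c+2\eps,x_\Omega)+\frac2n\bar q_c+6\eps .
\]
The set $K_\Omega$ has a lift of size $m$. Let $q_*$ be the polynomial that Theorem~\ref{thm:env} gives for it. By Lemma~\ref{lem:gen}, the expectation of the right side given $\Omega$ is at most
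\[
\E_x\inf_{u\in K}\ell(u_\Omega,x_\Omega)+\frac2n\kappa_p(m,2n)\,w(K_\Omega)+7\eps .
\]
Now average over $\Omega$. We have $\E_\Omega\inf_u\ell(u_\Omega,x_\Omega)\le\inf_u\ell(u,x)$ and $\E_\Omega w(K_\Omega)=2n\,\SRW_{2n}(K)$. This gives the claimed bound with $7\eps$.

For the running time, represent each member of $\Sigma_{2p}$ by a positive semidefinite Gram matrix indexed by the $V'\le V$ monomials of degree at most $2p$. The trace of this matrix is the mean of the polynomial. Adding the constraint $\bar q\le n$ to~\eqref{eq:sdp} does not change the optimum, and it bounds all the matrices. The point at which all of them equal $\Id/V'$ is strictly feasible. In the decoding program the trace is fixed, and adding $2\eps\,\Id/V'$ to the Gram matrix of $q_c$ gives a strictly feasible point. So each feasible region, within its affine hull, has an explicit inner ball and a polynomial ratio of outer to inner radius. The objectives are convex and Lipschitz. The ellipsoid method~\cite{GLS} therefore returns feasible, $\eps$-optimal solutions in time $\poly(n^p,1/\eps)$. This adds $\eps$ to the bound in each of Lemmas~\ref{lem:gen} and~\ref{lem:pred}.
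\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a large absolute constant $C$, run Algorithm 1 with
\[
n=\lceil Cb^{1+\gamma}\rceil,\qquad
p=\Big\lceil\frac{2\log(8mL)}{\gamma\log b}\Big\rceil,\qquad\text{where }L=\lceil\log_2(32m^2n)\rceil .
\]
Then $\kappa_p(m,2n)^2\le81Lb^\gamma$ and $L=O(\log C\cdot\log(2mk/\eps))$. For $K\in\K_{m,k}$ it follows that
\[
\big(4\kappa_p(m,2n)\,\SRW_{2n}(K)\big)^2\le\frac{648\,Lk}{Cb}=O\Big(\frac{\log C}C\Big)\eps^2\le\eps^2 .
\]
The expected loss $\mu$ is therefore at most $\inf_K\loss_\D(K)+10\eps$. Since $n=b^{O(1)}$, we have $n^p=(mb)^{O(1/\gamma)}$, which bounds the time and the number of samples.

The loss lies in $[0,2]$. By Markov's inequality, one run has loss at most $\mu+\eps$ with probability at least $\eps/3$. Perform $R=O(\eps^{-1}\log(1/\delta))$ independent runs, and return the one that does best on $O(\eps^{-2}\log(R/\delta))$ fresh examples. By Hoeffding's inequality its loss is at most $\mu+3\eps$ with probability $1-\delta$. Replacing $\eps$ by $\eps/13$ completes the proof.
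\end{proof}

\section{Conclusions}

In the non-generative framework, a model is efficiently learnable whenever each of its hypotheses has a small semidefinite relaxation of low width. One algorithm serves for all such models, and not knowing the relaxation costs an arbitrarily small constant in the exponent of the code length, together with logarithmic factors.

The algorithm is improper, its running time is a polynomial of high degree, and its error guarantee is additive. By Theorem~\ref{thm:lower}(a), a code length logarithmic in $1/\eps$ would require more than a bound on the width. It also remains open whether a polynomial-time separation oracle can take the place of the semidefinite lift.

\appendix

\section{Proof of Corollary~\ref{cor:euclid}}\label{app:euclid}

We use the randomized Hadamard transform of~\cite{AC}. Pad with zeros so that $d$ is a power of two. Let $W$ be a $\pm1$ Hadamard matrix, let $\xi$ be a uniform sign vector, and set
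\[
\beta^2=4\ln(8d/\eps),\qquad U=\beta^{-1}W\operatorname{diag}(\xi).
\]
Then $\|Uv\|_2^2/d=\|v\|_2^2/\beta^2$ for all $v$. Put $x'=Ux$ if $Ux\in[-1,1]^d$, and $x'=0$ otherwise. By Hoeffding's inequality the second case has probability at most $2de^{-\beta^2/2}$.

Take $\psi(t)=t^2/4$ for $|t|\le2$ and $\psi(t)=|t|-1$ otherwise. Run Algorithm 1 on the distribution of $x'$, with accuracy $\eps'=\eps/\beta^2$ and with $n,p$ chosen for $\eps'$ as in the proof of Theorem~\ref{thm:main}. If it reconstructs $x'$ as $\hat x'$, output the projection $\hat x$ of $U^{-1}\hat x'$ onto the unit ball.

When $x'=Ux$ we have $\|\hat x-x\|_2^2\le4\beta^2\ell(\hat x',x')$. The other case contributes at most $8de^{-\beta^2/2}\le\eps$ to the expected squared error. Since $\psi(t)\le t^2/4$ everywhere and $0\in K$, in both cases
\[
4\beta^2\inf_{u\in UK}\ell(u,x')\le\dist(x,K)^2 .
\]
The set $UK$ has a lift of size $m$. To bound its width, fix $\Omega\in[d]^{2n}$ and let $v_i=\sum_tz_tW_{\Omega_t,i}$. By Facts~\ref{fact:contract} and~\ref{fact:massart},
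\[
\E_\xi w((UK)_\Omega)=\frac1\beta\E_z\E_\xi\sup_{u\in K}\sum_i\xi_iv_iu_i
\le\frac{w(K)}\beta\E_z\|v\|_\infty\le\frac{\sqrt{4nk\ln(2d)}}\beta\le\sqrt{2nk}.
\]
Thus $\E_\xi\SRW_{2n}(UK)\le\sqrt{k/(2n)}$. Apply Theorem~\ref{thm:oracle} for each $\xi$ and average:
\[
\E\|\hat x-x\|_2^2\le\E\dist(x,K)^2+40\beta^2\eps'+\eps=\E\dist(x,K)^2+41\eps .
\]
The squared error is at most $4$. Repetition, validation and rescaling of $\eps$ finish the proof as before. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\mathcal U$ be the uniform distribution on $\{\pm1\}^d$. On sign vectors we may assume that a decoder takes values in $[-1,1]^d$, and then $\ell(u,x)=1-\ip{u,x}/d$. By Fact~\ref{fact:massart}, every code with $R$ bits satisfies
\begin{equation}\label{eq:unif}
\loss_{\mathcal U}(h,g)\ge1-\sqrt{2R/d}.
\end{equation}

\paragraph{Part (a).}
Let $a=2\eps$, $d=\lfloor k/a^2\rfloor$ and $K=[-a,a]^d$. This set has a lift of size $2d\le m$. By Cauchy--Schwarz,
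\[
\SRW_n(K)=\frac an\sum_{i\le d}\E\Big|\sum_{t:\,\Omega_t=i}z_t\Big|\le a\sqrt{d/n}\le\sqrt{k/n}.
\]
By~\eqref{eq:unif}, loss $a/2$ on the uniform distribution over $\{\pm a\}^d$ requires $R\ge d/8$.

\paragraph{Part (b).}
We hide blocks whose low moments match those of $\mathcal U$, in the spirit of~\cite{DKS}. Let $s$ be a large power of two and $d=s^t$. Evaluate a random polynomial of degree less than $t$ over $\mathbb F_s$ at all $s$ points, and apply a fixed nontrivial additive character. This gives a $t$-wise uniform distribution $\mu$ on $\{\pm1\}^s$, supported on at most $d$ points.

Choose $B=d/(2s)$ disjoint ordered blocks of $s$ coordinates uniformly at random. Let $\D_j$ have independent copies of $\mu$ on the first $j$ blocks and independent uniform signs elsewhere. Put $\D=\D_B$, and note that $\D_0=\mathcal U$. Let $K$ be the product of the sets $\conv(\operatorname{supp}\mu)$ over the blocks, with zeros in the remaining coordinates. It contains $0$, has a lift of size $Bd\le d^2$, and has at most $d^B$ vertices. So $K\in\K_{m,k}$ for $m=d^2$ and $k=d^{1-1/t}\ln d$, and $\loss_\D(K)\le1/2$. The guarantees of Theorem~\ref{thm:main} would give loss at most $5/8$ using $d^{1-1/t^2}\polylog(d)\le d/32$ bits.

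Fix a query $\phi$. Condition on the locations of the first $j-1$ blocks, and average $\phi$ over their contents. This leaves a function $\phi'$ of $d'\ge d/2$ coordinates with $\|\phi'\|_2\le1$. Since $\mu$ is $t$-wise uniform, $|\E_{\D_j}\phi-\E_{\D_{j-1}}\phi|$ is at most the sum of $|\hat\phi'_S|$ over subsets $S$ of block $j$ with $|S|>t$. By Cauchy--Schwarz and Parseval's identity, the expectation of this sum over the location of block $j$ is at most
\[
\sum_{i=t+1}^s\binom si\binom{d'}i^{-1/2}\le\sum_{i>t}\Big(\frac{2s}{\sqrt d}\Big)^i\le d^{-t/4}.
\]
Here we used $\binom si\le s^i/i!$, $\binom{d'}i\ge(d/4)^i/i!$, and $2s/\sqrt d\le d^{-1/4}\le1/2$ for large $d$. Summing over $j$, the expectation of $|\E_\D\phi-\E_{\mathcal U}\phi|$ over the blocks is at most $d^{1-t/4}\le d^{-t/8}$.

Let $\eta=d^{-t/20}=m^{-t/40}$, and let the oracle answer $\E_{\mathcal U}\phi$ whenever this is within the tolerance $\eta$. Fix the coins of the algorithm, and consider the run in which every answer is $\E_{\mathcal U}\phi$. Its queries and its output $(h,g)$ do not depend on the blocks. Append the query $\ell(g(h(x)),x)-1$. By Markov's inequality and a union bound, all these answers are valid for $\D$ except with probability $(1/\eta+1)\,d^{-t/8}/\eta=o(1)$. When they are valid, the algorithm outputs $(h,g)$. If this code has at most $d/32$ bits, then~\eqref{eq:unif} gives $\loss_\D(h,g)\ge3/4-\eta>5/8$. Hence for some choice of blocks the algorithm succeeds with probability $o(1)$. \qed

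\section{Toolbox}

\begin{fact}[Maxima of finitely many variables; see {\cite[Chapter 26]{SB}}]\label{fact:massart}
If $Z_1,\dots,Z_M$ satisfy $\E e^{\lambda Z_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, then $\E\max_iZ_i\le\sigma\sqrt{2\ln M}$. By Hoeffding's lemma this applies to $\ip{z,u}$ with $\sigma=\|u\|_2$. It also applies to a centered average of $N$ independent $[0,1]$-valued variables, with $\sigma=1/(2\sqrt N)$.
\end{fact}

\begin{fact}[Contraction {\cite[Chapter 26]{SB}}]\label{fact:contract}
If $\phi_1,\dots,\phi_n:\R\to\R$ are $\alpha$-Lipschitz and $K\subseteq\R^n$ is nonempty and bounded, then $\E_z\sup_{u\in K}\sum_iz_i\phi_i(u_i)\le\alpha\,w(K)$.
\end{fact}

\begin{fact}[Hypercontractivity {\cite[Chapter 9]{OD}}]\label{fact:hyper}
Every real function $F$ on $\{\pm1\}^n$ satisfies $\|F\|_4\le\|F\|_{(3)}$. The same holds for matrix-valued $F$, since $\|F\|_4^2=\|\sum_{a,b}F_{ab}^2\|_2\le\sum_{a,b}\|F_{ab}\|_4^2$.
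\end{fact}

\begin{fact}[Grothendieck's inequality; see \cite{AN}]\label{fact:groth}
For a real matrix $M$ and unit vectors $\alpha_a,\beta_b$ in a real Hilbert space, $\sum_{a,b}M_{ab}\ip{\alpha_a,\beta_b}\le2\max_{v,v'}v^\top Mv'$, where $v,v'$ range over sign vectors.
\end{fact}

\end{document}
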